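\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage{a4wide}

\newcommand{\Dim}{\operatorname{Dim}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{{\upharpoonright}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{The IMP game: Learnability is effective packing dimension zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Iterated Matching Pennies (IMP) game, a Turing machine that need not halt predicts a language bit by bit and is told only which of its predictions were right. Brand and Dowe proved that $\Sigma^0_1\cup\Pi^0_1$ and certain larger families are learnable in this game, and left open how far learnability extends. We settle this question.
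(1) A collection of languages is learnable if and only if each of its members has effective packing dimension zero.
(2) Given a computable, mildly regular bound $f$ on the Kolmogorov complexity of prefixes, there is an infinite sequence of pure strategies of which at most one fails to keep to $O(f(n))$ mistakes on any language obeying the bound.
(3) For computable nondecreasing $q$, the languages whose $n$'th bit can be computed with $q(n)$ calls to a halting oracle are learnable exactly when $q(n)=o(n)$. In particular, $\Delta^0_2$ is not learnable.

The results relativise to learners in any $\Sigma^0_i$.
\end{abstract}

\begin{keyword}
matching pennies \sep learnability \sep recursively enumerable \sep halting problem \sep Kolmogorov complexity \sep effective packing dimension \sep mistake bound
\end{keyword}
\end{frontmatter}

\section{Introduction}

We address three questions about learning by example in the IMP game of Brand and Dowe \cite{BD}: what can be learned, at what cost, and what is gained by tossing coins.

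We begin with what can be learned. A learner in this game is a recursively enumerable (R.E.) set of histories. It predicts $1$ by accepting the history and $0$ by not accepting it, possibly by running forever. A collection of languages is learnable if mixtures of such learners can make the expected frequency of mistakes arbitrarily small on all its members at once.

The learnability theorem of Brand and Dowe \cite[Theorem 4 and Corollary 4.3]{BD} states that $\Sigma^0_1\cup\Pi^0_1$ is learnable, as are families defined by a constant number of calls to a halting oracle. They remark that their method tolerates some unbounded numbers of calls. They give no upper bound on learnability, ask whether all of $\Delta^0_2$ is learnable, and conjecture that the learnable languages form a proper subset of $\Delta^0_2$. We know of no later progress on these questions.

The answer turns out to depend on information content. Identify a language $X$ with its characteristic sequence, let $X\res n$ be its first $n$ bits, and let $C$ be plain Kolmogorov complexity. The \textbf{effective packing dimension} of $X$ is \cite{AHLM}
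\[
\Dim(X)=\limsup_{n\to\infty}\frac{C(X\res n)}{n}.
\]
Write $\val(\Sigma)$ for the minmax value of the game against a collection $\Sigma$, so that $\Sigma$ is learnable when $\val(\Sigma)=0$. Write $H$ for the binary entropy function and $H^{-1}$ for the inverse of its restriction to $[0,1/2]$. Our main result is:

\begin{thm}\label{T:main}
There is an absolute constant $c$ such that, for every nonempty collection of languages $\Sigma$,
\[
\tfrac12H^{-1}(s)\le\val(\Sigma)\le cs,\qquad\text{where } s=\sup_{X\in\Sigma}\Dim(X).
\]
In particular, $\Sigma$ is learnable if and only if $\Dim(X)=0$ for every $X\in\Sigma$.
\end{thm}

Thus there is a largest learnable collection, and it is uncountable. For comparison, languages defined by a constant number of oracle calls per bit all satisfy $C(X\res n)=O(\log n)$.

Next comes the cost of learning. For $\Pi^0_1$, the construction in \cite{BD} mixes $4^k$ pure strategies to obtain a failure probability of at most $(3/4)^k$. We show that a mixture of $k$ pure strategies can achieve $1/k$, which is the exact optimum, and that the successful strategies make $O(\log n)$ mistakes in $n$ rounds. This is a special case of Theorem~\ref{T:team}, which turns a complexity bound into a mistake bound of the same order.

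Finally, there is randomisation. Brand and Dowe give a probabilistic Turing machine that learns each $\Pi^0_1$ language with probability $1$. We give one that, on \emph{every} language $X$, almost surely makes $O(C(X\res n))$ mistakes. No mixed strategy can match this.

Section~\ref{S:game} fixes the definitions and discusses related work. Section~\ref{S:lower} proves the lower bound of Theorem~\ref{T:main}. Section~\ref{S:partial} develops the tool for the upper bound, which is proved in Section~\ref{S:learn}. Section~\ref{S:prob} treats probabilistic machines.

\section{Matching Pennies against a fixed language}\label{S:game}

Fix a computable enumeration, without repetitions, of all binary words. For a language $X$, let $X(t)=1$ if word number $t$ belongs to $X$, and $X(t)=0$ otherwise. Words, bit positions and rounds are numbered from $0$, and logarithms are to base $2$.

\begin{defi}
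A \textbf{pure strategy} is an R.E.\ set $L\subseteq\{0,1\}^*$. We write $L(w)$ for $1$ if $w\in L$ and for $0$ otherwise. The \textbf{transcript} of $L$ against a word $x$ is the word $a=\Delta_L(x)$ of length $|x|$ defined recursively by
\begin{equation}\label{Eq:transcript}
a(t)=x(t)\oplus L(a\res t).
\end{equation}
Round $t$ is a \textbf{mistake} if $a(t)=1$. Let $E_L(X,n)$ be the number of ones in $\Delta_L(X\res n)$, and let
\[
S(L,X)=\frac12\left(\liminf_{n\to\infty}\frac{E_L(X,n)}{n}+\limsup_{n\to\infty}\frac{E_L(X,n)}{n}\right).
\]
\end{defi}

\begin{defi}
A \textbf{mixed strategy} is a probability distribution $D$ over pure strategies. For a nonempty collection of languages $\Sigma$, put
\[
\val(\Sigma)=\inf_D\,\sup_{X\in\Sigma}\,\mathbb{E}_{L\sim D}\,S(L,X).
\]
The collection is \textbf{learnable} if $\val(\Sigma)=0$.
\end{defi}

In the notation of \cite{BD}, $\val(\Sigma)=\text{minmax}(\Sigma^0_1,\textit{NA}(\Sigma))$, so this is the notion of learnability used there. Allowing the opponent to mix over $\Sigma$ does not alter the inner supremum.

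A word $y$ \textbf{covers} an interval of rounds $I=[p,q)$ if $|y|\ge q$, and then $y[I]$ denotes $y(p)\cdots y(q-1)$. Hamming distance is written $\dist$. By the usual entropy estimate, every word $x$ of length $n$ satisfies
\begin{equation}\label{Eq:ball}
\left|\{z\in\{0,1\}^n:\dist(x,z)<n/4\}\right|\le 2^{H(1/4)n}\le 2^{5n/6}.
\end{equation}
We also put
\[
W_m=\{y\in\{0,1\}^*:C(y)<m\}.
\]
This set is R.E., uniformly in $m$, and has fewer than $2^m$ elements.

A learner that holds an explicit finite list $\Lambda\subseteq W_m$ can run the \textbf{halving algorithm} \cite{BF,Littlestone} over an interval of rounds. In round $t$, its candidates are the words $y\in\Lambda$ with $|y|>t$ that agree with $X$ in all earlier rounds of the interval. It predicts the majority value of $y(t)$, with ties resolved as $0$. These computations halt, so the learner can recompute its earlier predictions in the interval and recover the required bits of $X$ from the transcript. Each mistake removes at least half the candidates. Hence:
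\begin{quote}
If $\Lambda$ contains a prefix of $X$ that covers the interval, the halving algorithm makes fewer than $m$ mistakes in it.
\end{quote}

The difficulty lies in obtaining the list, because the learner cannot tell when the enumeration of $W_m$ is complete. We take from Brand and Dowe the idea of spending some rounds on computations that may not halt and reading their outcomes from the transcript. By \eqref{Eq:transcript}, however, each outcome arrives masked by an unknown bit of $X$. Brand and Dowe remove the mask by working through a countable list of exact hypotheses about $X$. No such list is available to us: a language of dimension zero can be arbitrary on any given computable set of rounds of density zero.

The relation between prediction and complexity has a long history. Solomonoff \cite{Solomonoff} bounded prediction error by description length, and recent refinements are given in \cite{BK}. His predictor is incomputable and is shown the true past bits. For the limitations of computable predictors, see Legg \cite{Legg}. Fortnow and Lutz \cite{FL} related feasible prediction to feasible dimension, and Athreya et al.\ \cite{AHLM} gave the counterpart for packing dimension. The entropy bound in the next section is known for total computable predictors (see, e.g., \cite[Proposition II.8]{Leshem}) and needs only a small addition for R.E.\ ones. The substance of Theorem~\ref{T:main} is its upper bound. A precedent for using several deterministic strategies, one of which must profit from the timing of an enumeration of simple words, is Muchnik's theorem on nonmonotonic betting \cite{MSU}.

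\section{Unlearnable languages}\label{S:lower}

A strategy that seldom errs yields a short description of its target, even if it often fails to halt.

\begin{lemma}\label{L:coding}
If $L$ is the R.E.\ set with index $e$, then for all $X$ and all $n\ge2$,
\[
C(X\res n)\le nH\!\left(\frac{E_L(X,n)}{n}\right)+O(\log(n+e)).
\]
\end{lemma}

\begin{proof}
Let $a=\Delta_L(X\res n)$ and $E=E_L(X,n)$. Describe $a$ by giving $n$, $E$ and its rank among the $\binom nE\le2^{nH(E/n)}$ words of length $n$ with $E$ ones. Add $e$ and the number of $t<n$ for which $a\res t\in L$. By enumerating $L$ until that many proper prefixes of $a$ have appeared, we determine every $L(a\res t)$. Equation~\eqref{Eq:transcript} then gives $X\res n$.
\end{proof}

The last step is the counting argument behind Barzdin's lemma \cite{Barzdin}.

Let $\beta=\limsup_n E_L(X,n)/n$. If $\beta<1/2$, the lemma gives $\Dim(X)\le H(\beta)$. So $\beta\ge H^{-1}(\Dim(X))$ in all cases, and
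\begin{equation}\label{Eq:lower}
S(L,X)\ge\tfrac12H^{-1}(\Dim(X))
\end{equation}
for every pure strategy $L$. Averaging over $L$ and taking the supremum over $X\in\Sigma$ proves the lower bound in Theorem~\ref{T:main}.

\section{Partial predictors}\label{S:partial}

To get information past the mask, the learner will predict its own transcript. We first solve a finite prediction problem in which predictions may be postponed but never withdrawn.

\begin{defi}
A \textbf{partial predictor} for length $n$ is a partial function $\pi$ from the words of length less than $n$ to $\{0,1\}$. For $a\in\{0,1\}^n$, let $\miss_\pi(a)$ be the number of $t<n$ for which $\pi(a\res t)$ is undefined or differs from $a(t)$.
\end{defi}

Extending $\pi$ never increases $\miss_\pi(a)$. For the rest of the paper we fix
\[
\ell=2^{260},\qquad c=17\ell.
\]
We have not tried to optimise these constants.

\begin{lemma}\label{L:predictor}
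Let $m$ be a power of $2$ and let $n=\ell m$. There is an algorithm, uniform in $m$, that receives up to $4^m$ words of length $n$, one at a time, and maintains a partial predictor $\pi$ as follows. Initially $\pi$ is empty. On receiving a word $a$, the algorithm extends $\pi$, in finite time, so that $\miss_\pi(a)<n/4$. Each word may be chosen with knowledge of the current $\pi$.
\end{lemma}

\begin{proof}
We construct procedures $P_0,P_1,\ldots$ by induction. Procedure $P_d$ receives \emph{requests} $(a,k)$, where $a$ is a word of length $\ell2^d$ and $k\ge0$ is an integer, the \emph{level} of the request. A sequence of requests is \emph{legal} if, for each $k$, at most $2^k$ distinct words are requested at level $k$. On a legal sequence, $P_d$ will respond to $(a,k)$ by extending its predictor so that
\begin{equation}\label{Eq:miss}
\miss_\pi(a)\le\frac{\ell}{256}\left(16\cdot2^d+k+b_d\right),
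\end{equation}
where $b_0=0$ and $b_d=2b_{d-1}+2(d+8)$.

Repeated requests are ignored. So are requests with $k\ge2^{d+8}$, because for these the right-hand side of \eqref{Eq:miss} exceeds $|a|$.

Procedure $P_0$ handles $(a,k)$ by setting $\pi(a\res t)=a(t)$ for every $t<\ell$ at which $\pi(a\res t)$ is still undefined. Any remaining miss occurs at the position where $a$ first differs from some previously handled word, so each such word accounts for at most one miss. In total, at most $\sum_{k<256}2^k<\ell/16$ words are handled. This proves \eqref{Eq:miss} for $d=0$.

Now let $d\ge1$ and $g=d+8$. Procedure $P_d$ runs a \emph{left} copy of $P_{d-1}$, and one further copy for each word $u$ of length $\ell2^{d-1}$. On words shorter than $\ell2^{d-1}$, its predictor is that of the left copy. On a word $uw$, its prediction is that of copy $u$ on $w$.

Suppose that a new request $(uv,k)$ arrives, with $|u|=|v|$ and $k<2^g$. Let $r$ be the number of distinct words beginning with $u$ that have been requested at level $k$, including the present one. Put $h=\lfloor\log r\rfloor$, so that $0\le h\le k$. Then $P_d$ sends
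\[
(u,\;k-h+g)\ \text{ to the left copy},\qquad (v,\;h+g)\ \text{ to copy }u.
\]

We check that every copy receives a legal sequence.
\begin{itemize}
\item For fixed $(k,h)$, at most $2^{k-h}$ words $u$ are sent to the left copy, since each of them begins at least $2^h$ distinct words of level $k$. A level $k'$ of the left copy arises from at most $2^g$ pairs $(k,h)$, all with $k-h=k'-g$. It therefore receives at most $2^{k'}$ words.
\item For fixed $(u,k,h)$, at most $2^h$ words $v$ are sent to copy $u$, one for each $r\in[2^h,2^{h+1})$. There are $2^g$ values of $k$, so level $h+g$ of this copy receives at most $2^{h+g}$ words.
\end{itemize}
Adding the guarantees of the two copies gives
\[
\miss_\pi(uv)\le\frac{\ell}{256}\left(16\cdot2^d+k+2g+2b_{d-1}\right),
\]
which is \eqref{Eq:miss}.

To finish, note that
\[
\frac{b_d}{2^d}=\sum_{e=1}^d\frac{2(e+8)}{2^e}<20.
\]
For $m=2^d$, submit each incoming word to $P_d$ at level $2m$. This is legal, and \eqref{Eq:miss} gives $\miss_\pi(a)\le 38n/256<n/4$.
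\end{proof}

The splitting of a request is the counting argument from the Kolmogorov--Levin theorem on symmetry of information \cite{ZL}. Here it is applied at all dyadic scales, and the losses per bit form a convergent series.

We now use the lemma to let a learner recover $W_m$. The learner picks a word $z$, and it succeeds unless the mask happens to be close to $z$.

\begin{lemma}\label{L:probe}
Let $m$ be a power of $2$, let $I$ be an interval of $n=\ell m$ rounds, and let $z\in\{0,1\}^n$. Uniformly in $(m,I,z)$, there are an R.E.\ set $Q$ of words of length less than $n$ and a partial computable function $\rho$, whose values are explicit finite subsets of $W_m$, with the following properties. Whenever $x=y[I]$ for some $y\in W_m$ that covers $I$,
\begin{enumerate}
\item[(a)] $\rho(\Delta_Q(x))$ is defined;
\item[(b)] if $\dist(x,z)\ge n/4$, then $\rho(\Delta_Q(x))=W_m$.
\end{enumerate}
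\end{lemma}

\begin{proof}
With a partial predictor $\pi$ for length $n$, associate the finite set
\[
Q(\pi)=\{w:\pi(w)\text{ is defined and }\pi(w)\ne z(|w|)\}.
\]
It grows as $\pi$ is extended. Let $x\in\{0,1\}^n$ and $a=\Delta_{Q(\pi)}(x)$. If $\pi(a\res t)=a(t)$, then the prediction of $Q(\pi)$ in round $t$ is $a(t)\oplus z(t)$, and \eqref{Eq:transcript} gives $x(t)=z(t)$. Therefore
\begin{equation}\label{Eq:steer}
\dist(x,z)\le\miss_\pi\!\left(\Delta_{Q(\pi)}(x)\right).
\end{equation}

Enumerate $W_m$ without repetitions as $y_1,\ldots,y_N$. The construction does not use the value of $N$. Start the algorithm of Lemma~\ref{L:predictor} and put $A_0=\emptyset$. When $y_r$ appears, carry out the following steps.
\begin{enumerate}
\item Feed the words of $A_{r-1}$ to the algorithm. Let $\pi_r$ be the resulting predictor, and enumerate $Q(\pi_r)$ into $Q$.
\item Compute $A_r=\{\Delta_{Q(\pi_r)}(y_j[I]):j\le r\text{ and }y_j\text{ covers }I\}$.
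\item For each $a\in A_r$ on which $\rho$ is not yet defined, set $\rho(a)=\{y_1,\ldots,y_r\}$.
\end{enumerate}
At most $N^2<4^m$ words are fed to the algorithm, so Lemma~\ref{L:predictor} applies throughout.

Let $x$ be as in the statement and let $a=\Delta_Q(x)$. Since $Q=Q(\pi_N)$, we have $a\in A_N$, which proves (a). If $\rho(a)\ne W_m$, then $a\in A_r$ for some $r<N$. In that case $a$ was fed to the algorithm when $y_{r+1}$ appeared, so $\miss_{\pi_N}(a)<n/4$. By \eqref{Eq:steer}, $\dist(x,z)<n/4$. This proves (b).
\end{proof}

\begin{defi}
A learner runs the \textbf{probe} $(m,I,z)$ if, in each round of $I$, it accepts exactly when the part of the transcript produced since the start of $I$ belongs to $Q$. The part of the transcript produced during $I$ is then $\Delta_Q(X[I])$. The value of $\rho$ on this word, if defined, is the \textbf{reading} of the probe.
\end{defi}

\section{Conventional learnability}\label{S:learn}

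\begin{defi}
A \textbf{gauge} is a computable, nondecreasing, unbounded function $f$ from the positive integers to the positive rationals such that $f(2n)\le2f(n)$ for all $n$. A language $X$ \textbf{obeys} $f$ if $C(X\res n)\le f(n)$ for all sufficiently large $n$.
\end{defi}

Examples of gauges are $3\lceil\log(n+1)\rceil$, and $sn$ for any rational $s>0$.

\begin{thm}\label{T:team}
For every gauge $f$ there is a uniformly R.E.\ sequence of pure strategies $L_0,L_1,\ldots$ with the following property. If $X$ obeys $f$, then every $j$, with at most one exception, satisfies
\[
E_{L_j}(X,n)\le cf(n)\quad\text{for all sufficiently large }n.
\]
\end{thm}

\begin{proof}
The strategies work in phases, with two probes in each phase. The first probe uses a word that depends on $j$, and $X$ cannot be close to the words of two different strategies. The second uses a word far from all the continuations of $X$ that the previous phase suggested. Its purpose is to make a single success permanent.

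\medskip\noindent\emph{The schedule.}
For each $i$ with $2^i>f(1)$, let
\begin{equation}\label{Eq:p}
p_i=\max\{n:f(n)<2^i\}.
\end{equation}
This sequence is computable. It satisfies $p_{i+1}\ge2p_i$, and $f(n)\ge2^i$ whenever $n>p_i$.

Suppose first that $p_i<\ell2^{i+3}$ for all such $i$. Then $p_i<n\le p_{i+1}$ implies $n<\ell2^{i+4}\le16\ell f(n)$, and any strategies will do.

Otherwise, since $p_i/2^i$ is nondecreasing, we may fix $i_0\ge0$ with $p_i\ge\ell2^{i+3}$ for all $i\ge i_0$. For these $i$, put $m_i=2^{i+2}$ and $n_i=\ell m_i$. Then $2n_i\le p_i\le p_{i+1}-p_i$. \emph{Phase} $i$ consists of the rounds $[p_i,p_{i+1})$, which we divide into
\[
I_i=[p_i,\,p_i+n_i),\qquad J_i=[p_i+n_i,\,p_i+2n_i),\qquad K_i=[p_i+2n_i,\,p_{i+1}).
\]
The phase \emph{fails} if at least $m_i$ mistakes occur in $K_i$. It is \emph{fresh} if $i=i_0$ or phase $i-1$ failed. Both properties can be decided from the transcript by counting ones.

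\medskip\noindent\emph{The strategies.}
Let $z_{j,i}$ be the word of length $n_i$ whose bit in position $t$ is $\lfloor t/2^j\rfloor\bmod2$. Because $n_i$ is a power of $2$, any $j\ne j'$ satisfy
\begin{equation}\label{Eq:apart}
\dist(z_{j,i},z_{j',i})=n_i/2\quad\text{for all sufficiently large }i.
\end{equation}
Strategy $L_j$ predicts $0$ before round $p_{i_0}$ and then follows Algorithm~\ref{A:phase}.

\begin{algorithm}[ht]
\caption{Phase $i$ of strategy $L_j$}
\label{A:phase}
\begin{algorithmic}[1]
\State Run the probe $(m_i,I_i,z_{j,i})$. Let $U_i$ denote its reading.
\If{phase $i$ is fresh}
\State Predict $0$ throughout $J_i$. Let $\Lambda_i$ denote $U_i$.
\Else
\State Let $z$ be the first word of length $n_i$ such that $\dist(y[J_i],z)\ge n_i/4$ for every $y\in\Lambda_{i-1}$ that covers $J_i$.\label{Step:far}
\State Run the probe $(m_i,J_i,z)$. Let $V_i$ denote its reading.
\State Let $\Lambda_i$ denote $U_i\cup V_i$.
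\EndIf
\State Run the halving algorithm over $K_i$ with the list $\Lambda_i$.
\end{algorithmic}
\end{algorithm}

Whenever $\Lambda_{i-1}$ is defined, it is a subset of $W_{m_{i-1}}$. The word in Step~\ref{Step:far} then exists by \eqref{Eq:ball}, since $2^{m_{i-1}}2^{5n_i/6}<2^{n_i}$.

Readings may be undefined, so we spell out how the algorithm defines an R.E.\ set. Given a history, the machine finds the current phase and evaluates only what the current round needs. In $I_i$ it needs no list. In $J_i$ it needs $\Lambda_{i-1}$, unless the phase is fresh. In $K_i$ it needs $\Lambda_i$. A list is computed from the history by a recursion that stops at the nearest fresh phase. If this computation diverges, the machine does not accept, and its prediction is $0$. Thus $L_j$ is R.E., uniformly in $j$.

\medskip\noindent\emph{The analysis.}
Let $X$ obey $f$. By \eqref{Eq:p}, there is an $i_1>i_0$ such that
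\begin{equation}\label{Eq:inW}
X\res p_{i+1}\in W_{m_i}\quad\text{and}\quad X\res p_{i+2}\in W_{m_i}\qquad\text{for all }i\ge i_1.
\end{equation}
For the play of any $L_j$ against $X$, and any $i\ge i_1$, we claim the following.
\begin{enumerate}
\item[(i)] If phase $i$ is fresh or $\Lambda_{i-1}$ is defined, then $\Lambda_i$ is defined.
\item[(ii)] If $\Lambda_i$ is defined and $\dist(X[I_i],z_{j,i})\ge n_i/4$, then $\Lambda_i=W_{m_i}$.
\item[(iii)] If $\Lambda_i=W_{m_i}$, then phase $i$ does not fail and $\Lambda_{i+1}=W_{m_{i+1}}$.
\end{enumerate}
The word $X\res p_{i+1}\in W_{m_i}$ covers all of phase $i$. Hence (i) follows from Lemma~\ref{L:probe}(a), and (ii) follows from Lemma~\ref{L:probe}(b).

For (iii), the list $\Lambda_i$ contains $X\res p_{i+1}$, so the halving algorithm makes fewer than $m_i$ mistakes in $K_i$. Phase $i+1$ is therefore not fresh. The list $\Lambda_i$ also contains $X\res p_{i+2}$, which covers $J_{i+1}$. So the word $z$ chosen in phase $i+1$ satisfies $\dist(X[J_{i+1}],z)\ge n_{i+1}/4$. By Lemma~\ref{L:probe}, $U_{i+1}$ is defined and $V_{i+1}=W_{m_{i+1}}$. This proves (iii).

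Call $j$ \emph{exceptional} if infinitely many phases of $L_j$ fail. For such a $j$, some phase after $i_1$ is fresh, so by (i) the list $\Lambda_i$ is defined for all large $i$. By (iii), no $i\ge i_1$ has $\Lambda_i=W_{m_i}$, for otherwise no later phase would fail. By (ii), therefore,
\[
\dist(X[I_i],z_{j,i})<n_i/4\quad\text{for all sufficiently large }i.
\]
By \eqref{Eq:apart} and the triangle inequality, at most one $j$ is exceptional.

Finally, let $j$ be any other index. A phase that does not fail contains at most $2n_i+m_i=(2\ell+1)2^{i+2}$ mistakes. For $p_i<n\le p_{i+1}$ we obtain
\[
E_{L_j}(X,n)\le(2\ell+1)2^{i+3}+O(1)\le(16\ell+8)f(n)+O(1),
\]
where the $O(1)$ term depends on $j$ and $X$. Since $f$ tends to infinity, this is at most $cf(n)$ for all large $n$.
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{T:main}]
The lower bound was derived from \eqref{Eq:lower}. For the upper bound, take a rational $s'>s$. Every $X\in\Sigma$ obeys the gauge $s'n$. Let $D$ be the uniform mixture of the first $k$ strategies that Theorem~\ref{T:team} provides for this gauge. Against any $X\in\Sigma$, at least $k-1$ of them have $S(L_j,X)\le cs'$, and any remaining one has $S(L_j,X)\le1$. Hence $\val(\Sigma)\le cs'+1/k$. Let $k\to\infty$ and $s'\to s$.
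\end{proof}

We draw three consequences. The first concerns the class for which learnability was originally proved.

\begin{cor}\label{C:pi}
There are pure strategies $L_0,L_1,\ldots$ such that, on each $X\in\Sigma^0_1\cup\Pi^0_1$, all but at most one of them make $O(\log n)$ mistakes in $n$ rounds. Moreover, over mixed strategies $D$ supported on at most $k$ pure strategies,
\[
\min_D\ \sup_{X\in\Pi^0_1}\mathbb{E}_{L\sim D}\,S(L,X)=\frac1k.
\]
\end{cor}

\begin{proof}
If $X$ is R.E.\ or co-R.E., then $X\res n$ can be computed from $n$ and its number of ones, so $C(X\res n)\le2\log n+O(1)$ \cite{Barzdin}. Theorem~\ref{T:team}, with the gauge $3\lceil\log(n+1)\rceil$, gives the first claim and the upper bound $1/k$.

The lower bound uses the red herring sequence of \cite[Lemma 4.1]{BD}. Some $L$ has probability at least $1/k$ under $D$. The language given by $X(t)=1-L(1^t)$ is co-R.E., and $L$ errs against it in every round.
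\end{proof}

The second consequence locates the exact limit of learning with oracle calls.

\begin{cor}\label{C:queries}
Let $q:\mathbb N\to\mathbb N$ be computable and nondecreasing. Let $\Sigma_q$ be the collection of languages $X$ for which some Turing machine computes $X(n)$ from $n$ with at most $q(n)$ adaptive calls to a halting oracle. Then $\Sigma_q$ is learnable if and only if $q(n)=o(n)$. If $q(n)\ne o(n)$, it contains a language that is not learnable even on its own.
\end{cor}

\begin{proof}
For the positive direction we count positive answers, as is usual in the study of bounded queries \cite{BGGO}. Fix $X\in\Sigma_q$, a machine for it, and $n$. For $t<n$ and a word $\sigma$ with $|\sigma|<q(n)$, run the machine on $t$, answering its first $|\sigma|$ calls according to $\sigma$. Call $(t,\sigma)$ \emph{positive} if the machine then makes a further call whose correct answer is ``halts''.

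The positive pairs are R.E., uniformly in $n$, and there are fewer than $n2^{q(n)}$ of them. Given $n$ and their number, we can list them all and follow the true computation on every $t<n$. Hence $C(X\res n)\le q(n)+O(\log n)$. If $q(n)=o(n)$, Theorem~\ref{T:main} shows that $\Sigma_q$ is learnable.

Now suppose that $q(n)\ne o(n)$, and put $k_i=\min(q(2^i),2^i)$. By monotonicity, there is an $\epsilon>0$ with $k_i\ge\epsilon2^i$ for infinitely many $i$. In positions $[2^i,2^i+k_i)$, let $X$ spell the first word of length $k_i$ outside $W_{k_i}$. Let $X$ be $0$ elsewhere. Binary search determines $|W_{k_i}|<2^{k_i}$ with $k_i$ oracle calls, after which $W_{k_i}$ can be listed. So $X\in\Sigma_q$. On the other hand, $C(X\res2^{i+1})\ge k_i-O(1)$. Thus $\Dim(X)\ge\epsilon/2$, and $\val(\{X\})>0$.
\end{proof}

As $\Sigma_q\subseteq\Delta^0_2$, some $\Delta^0_2$ languages are not learnable, which answers the question of Brand and Dowe. The conjectured inclusion in $\Delta^0_2$ fails for a simple reason: the empty strategy learns every language of density zero, and there are uncountably many of these.

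The third consequence lifts the characterisation through the arithmetical hierarchy.

\begin{cor}
For every $i\ge1$, a collection is learnable by $\Sigma^0_i$ strategies if and only if each of its members has effective packing dimension zero relative to $\emptyset^{(i-1)}$.
\end{cor}

\begin{proof}
By Post's theorem, $\Sigma^0_i$ consists of the sets that are R.E.\ relative to $\emptyset^{(i-1)}$. The proof of Theorem~\ref{T:main} is unchanged when every machine, including the one defining $C$, has this oracle.
\end{proof}

It remains to ask whether Theorem~\ref{T:team} can be strengthened. The red herring sequence shows that the one exception cannot be removed, even for the gauge $3\lceil\log(n+1)\rceil$. The mistake bound is also optimal, up to its constant.

\begin{lemma}
Let $f$ be a gauge with $3\log n\le f(n)\le n$ for all large $n$. There is a language $X$ that obeys $f$ and on which every pure strategy $L$ has $E_L(X,n)\ge f(n)/33$ for all large $n$.
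\end{lemma}

\begin{proof}
Define $p_i$ by \eqref{Eq:p}. For large $i$ we have $p_{i+1}-p_i\ge p_i\ge2^i-1$. Let $R$ consist of the last $2^{i-2}$ rounds of $[p_i,p_{i+1})$, for all large $i$, and let $r(n)=|R\cap[0,n)|$. For large $n$ with $p_i<n\le p_{i+1}$,
\[
f(n)/16\le2^{i-3}\le r(n)\le2^{i-1}\le f(n)/2.
\]
Choose the bits of $X$ on $R$ by independent fair coins, and let $X$ be $0$ elsewhere. Since $R$ is computable,
\[
C(X\res n)\le r(n)+\log n+O(\log\log n)\le f(n)
\]
for large $n$. For a fixed $L$, the transcript bits on $R$ are independent and fair. So, almost surely, $E_L(X,n)\ge(1/2-o(1))r(n)$. There are countably many $L$, and hence some $X$ satisfies this for all of them.
\end{proof}

\section{Probabilistic Turing machines}\label{S:prob}

As in \cite{BD}, a probabilistic learner is restarted in each round with the current transcript as input and with fresh fair coins. It predicts $1$ if it accepts and $0$ otherwise. Such a learner needs no gauge.

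\begin{thm}\label{T:prob}
There is a probabilistic Turing machine that, against every language $X$, almost surely makes at most $c\cdot C(X\res N)$ mistakes in the first $N$ rounds, for all sufficiently large $N$.

Conversely, if some probabilistic Turing machine almost surely makes $o(N)$ mistakes against $X$, then $\Dim(X)=0$.
\end{thm}

\begin{proof}
The machine works in consecutive phases $i=0,1,\ldots$. In phase $i$, let $m=2^i$ and $n=\ell m$. The phase has three parts.
\begin{enumerate}
\item For $n$ rounds, predict fair coin tosses. Let $z$ be the transcript of these rounds. (Storing random bits in the transcript is a device from \cite[Corollary 4.1]{BD}.)
\item Run the probe $(m,I,z)$, where $I$ consists of the next $n$ rounds.
\item Run the halving algorithm on the reading until $m$ mistakes have occurred in this part. If the reading is undefined, the machine diverges in these rounds and so predicts $0$.
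\end{enumerate}
The boundaries of all phases and parts can be computed from the transcript.

Call a phase \emph{unlucky} if $\dist(X[I],z)<n/4$. Given the history at the start of the phase, $I$ is fixed and $z$ is uniform. By \eqref{Eq:ball}, phase $i$ is reached and is unlucky with probability at most $2^{-\ell2^i/6}$. By the Borel--Cantelli lemma, almost surely only finitely many phases are unlucky. Assume this is so.

If some phase never ends, the number of mistakes is finite, and the bound holds because $C(X\res N)\to\infty$. Otherwise, let $N$ be large and let $i$ be the last phase completed within the first $N$ rounds. This phase is not unlucky. If $X\res N$ belonged to $W_{2^i}$, then Lemma~\ref{L:probe} would make the reading equal to $W_{2^i}$. The third part would then have contained fewer than $2^i$ mistakes, contrary to its having ended. Hence $C(X\res N)\ge2^i$. The number of mistakes so far is at most
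\[
\sum_{h\le i+1}(2\ell+1)2^h<(8\ell+4)2^i\le c\cdot C(X\res N).
\]

For the converse, let the oracle $R$ encode the coins of all rounds. For fixed $R$, the machine is a pure strategy that is R.E.\ relative to $R$. By Lemma~\ref{L:coding}, relativised, $C^R(X\res N)=o(N)$ almost surely. The sets
\[
B_k=\{x:\text{Prob}(C^R(x)<k)>1/2\}
\]
are uniformly R.E. For each $R$, fewer than $2^k$ words have $C^R(x)<k$, so $|B_k|<2^{k+1}$. Every $x\in B_k$ therefore has $C(x)\le k+O(1)$. For any $\epsilon>0$ we have $X\res N\in B_{\lceil\epsilon N\rceil}$ for all large $N$, and so $\Dim(X)\le\epsilon$.
\end{proof}

Probabilistic machines and mixed strategies thus learn the same languages. There is nonetheless a difference between them. The machine of Theorem~\ref{T:prob} attains mistake frequency exactly $0$ on every learnable language, whereas the infimum defining $\val$ need not be attained.

\begin{lemma}
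There is a language $X$ with $\Dim(X)=0$ such that $S(L,X)>0$ for every pure strategy $L$. Consequently, every mixed strategy has positive expected loss against $X$.
\end{lemma}

\begin{proof}
Let $T_e$ be the R.E.\ set with index $e$. Order the pairs $(e,r)$ with $r>\max(e,1)$ first by $r$ and then by $e$. We build $X$ in steps, starting from the word $0$. Given $X\res n$, call $(e,r)$ \emph{due} if it has not been served, $r\le n$, and $E_{T_e}(X,n)\le n/r$. If no pair is due, append a $0$. Otherwise \emph{serve} the first due pair, by appending $n$ bits on each of which $T_e$ errs.

Suppose that $S(T_e,X)=0$, so that $E_{T_e}(X,n)=o(n)$. Each pair $(e,r)$ is then due at every sufficiently late step until it is served. It has finitely many predecessors, so it is eventually served. Hence $E_{T_e}(X,2n)\ge n$ for infinitely many $n$, a contradiction.

It remains to bound the complexity. Suppose that $(e,r)$ is served at length $n$. For $n\le N\le2n$, the transcript of $T_e$ against $X\res N$ is a word of length $n$ with at most $n/r$ ones, followed by $N-n$ ones. Describing this transcript and decoding as in Lemma~\ref{L:coding}, we get
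\[
C(X\res N)\le nH(1/r)+O(\log N),
\]
with an absolute implied constant, since $e<r\le N$. The same bound holds for $N>2n$ until the next service begins, because only zeros are appended. If there are finitely many services, $X$ is eventually zero. If there are infinitely many, $r$ tends to infinity along them. In both cases $\Dim(X)=0$.
\end{proof}

\section{Conclusions and further research}

The three questions of the introduction have the following answers.
\begin{description}
\item[Extent.] The learnable collections are exactly those contained in $\{X:\Dim(X)=0\}$. This class is incomparable with $\Delta^0_2$, and the threshold for calls to a halting oracle is $o(n)$ per bit.
\item[Cost.] Under a gauge $f$, all but one of an infinite sequence of pure strategies make $O(f(n))$ mistakes. For gauges between $3\log n$ and $n$, neither the exception nor the order of the bound can be improved.
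\item[Randomisation.] Coins do not enlarge the class of learnable languages. They do allow one machine to reach mistake frequency $0$ on all of it, which no mixed strategy can.
\end{description}

For collections of positive dimension, Theorem~\ref{T:main} bounds the value of the game without determining it. In particular, our results place $\val(\{X:\Dim(X)\le s\})$ between $s/33$ and $cs$ for $0\le s\le1$, and it would be interesting to know the exact function. A first step would be to find the best constant $\ell$ in Lemma~\ref{L:predictor}. We also leave open whether the $O(\log n)$ mistake bound of Corollary~\ref{C:pi} is optimal for $\Pi^0_1$ itself.

\begin{thebibliography}{99}

\bibitem{AHLM}
K.B. Athreya, J.M. Hitchcock, J.H. Lutz, and E.~Mayordomo.
\newblock Effective strong dimension in algorithmic information and computational complexity.
\newblock {\em SIAM Journal on Computing}, 37(3):671--705, 2007.

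\bibitem{Barzdin}
J.M. Barzdin.
\newblock Complexity of programs to determine whether natural numbers not greater than $n$ belong to a recursively enumerable set.
\newblock {\em Soviet Mathematics Doklady}, 9:1251--1254, 1968.

\bibitem{BF}
J.M. Barzdin and R.V. Freivalds.
\newblock On the prediction of general recursive functions.
\newblock {\em Soviet Mathematics Doklady}, 13:1224--1228, 1972.

\bibitem{BK}
B.~Bauwens and G.~Kuznetsov.
\newblock Solomonoff induction of selected bits and online classification.
\newblock arXiv:2610.18632, 2026.

\bibitem{BGGO}
R.~Beigel, W.I. Gasarch, J.~Gill, and J.C. Owings.
\newblock Terse, superterse, and verbose sets.
\newblock {\em Information and Computation}, 103(1):68--85, 1993.

\bibitem{BD}
M.~Brand and D.L. Dowe.
\newblock The IMP game: Learnability, approximability and adversarial learning beyond $\Sigma^0_1$.
\newblock {\em Journal of Logic and Computation}, 27(7):2171--2192, 2017.
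\newblock Statements are cited from the preprint, arXiv:1602.02743.

\bibitem{FL}
L.~Fortnow and J.H. Lutz.
\newblock Prediction and dimension.
\newblock {\em Journal of Computer and System Sciences}, 70(4):570--589, 2005.

\bibitem{Legg}
S.~Legg.
\newblock Is there an elegant universal theory of prediction?
\newblock arXiv:cs/0606070, 2006.

\bibitem{Leshem}
A.~Leshem.
\newblock Universal individual-sequence prediction with a primitive-recursive superpredictor.
\newblock arXiv:2607.25712, 2026.

\bibitem{Littlestone}
N.~Littlestone.
\newblock Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\newblock {\em Machine Learning}, 2(4):285--318, 1988.

\bibitem{MSU}
An.A. Muchnik, A.L. Semenov, and V.A. Uspensky.
\newblock Mathematical metaphysics of randomness.
\newblock {\em Theoretical Computer Science}, 207(2):263--317, 1998.

\bibitem{Solomonoff}
R.J. Solomonoff.
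\newblock Complexity-based induction systems: Comparisons and convergence theorems.
\newblock {\em IEEE Transactions on Information Theory}, 24(4):422--432, 1978.

\bibitem{ZL}
A.K. Zvonkin and L.A. Levin.
\newblock The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms.
\newblock {\em Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}

\end{document}
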